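# Sharp limits on the number of candidate models in cross-validation model averaging with a convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Zhang and Liang proved that model averaging by cross-validation (MACV) with a general loss is asymptotically optimal for dependent data. For a fixed number $S$ of candidates they restrict the dependence by a covariance bound, and for divergent $S$ they assume mixing. We determine how far one can go without mixing. Suppose that the loss is convex and Lipschitz, that the fits converge at a polynomial rate to bounded limits, and that sums of functions of the responses obey the $r$th moment inequality of independent data, for a fixed even $r$. For $(\log n)^{2r+2}\le S\le n$, the worst-case excess risk of MACV, summed over $n$ subjects, has exact order $n(\log S/\log n)^2$. The lower bound uses bivariate, $r$-wise independent responses. This order replaces $n^{1/2}$ as the threshold that the minimal risk must exceed. For scalar responses, the exact range in which an excess risk of $o(n)$ is guaranteed is $S=o(n^{r/2})$ if the loss is uniformly strictly convex, $S=o(n^{r/4})$ if only its expectation is, and $S=n^{o(1)}$ in general. In particular, for quantile regression without a density condition, no fixed order of independence guarantees optimality with polynomially many candidates.

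## 1 Introduction

The usual justification of frequentist model averaging is asymptotic optimality: the risk at the selected weights, divided by the smallest risk over all weights, tends to one. For least squares this was established by Hansen (2007), Wan et al. (2010) and Hansen and Racine (2012), and for dependent data by Zhang et al. (2013). Proofs in this tradition rely on moment inequalities of a fixed order, and they allow the number $S$ of candidates to grow with the sample size $n$.

Other losses have since been treated, including the check loss (Lu and Su, 2015) and general losses with high-dimensional candidates (Wan et al., 2025; Yu et al., 2026). Yu, Zhang and Liang (2024), henceforth YZL, combine a general loss with dependent data. For fixed $S$, their Theorem 2 restricts the dependence through the spectral norm of a covariance matrix. Among its other conditions, the minimal limiting risk $\xi_n$ must grow faster than $n^{1/2}$. For divergent $S$, they turn to a mixing condition and a Bernstein-type inequality.

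One may ask whether that change of assumption is needed, or whether a covariance bound, perhaps strengthened to a higher moment, already supports polynomially many candidates. Three obstacles stand in the way of an answer.

(a) *The losses in the three main examples of YZL are convex. Convexity can protect a minimizer even when uniform convergence fails, so a counterexample must locate the minimizer itself.*

(b) *The known failures of convex empirical risk minimization (Shalev-Shwartz et al., 2009; Feldman, 2016) use losses that depend on many coordinates at once. In model averaging, each loss sees the weights only through one prediction of fixed dimension. With independent responses and nonrandom candidates, symmetrization and contraction then bound the excess risk by $O\{(n\log S)^{1/2}\}$.*

(c) *A moment inequality of fixed order controls only polynomially many statistics at once, which is too few for a fine net of the weight simplex.*

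We work with convex Lipschitz losses, fits that converge at a polynomial rate to bounded limits, and a moment inequality of fixed even order $r$ (Assumptions 1–3). Our results are as follows.

(i) *For $(\log n)^{2r+2}\le S\le n$, the excess risk of MACV is at most of order $n(\log S/\log n)^2$. Bivariate $r$-wise independent responses attain this order, so it is the exact threshold for $\xi_n$.*

(ii) *Take any convex Lipschitz location loss that vanishes only at zero and has an affine piece, such as the check or Huber loss. For every $\gamma>0$, MACV can fail with $n^\gamma$ candidates and $r$-wise independent scalar responses, even though $\xi_n\asymp n$.*

(iii) *For scalar responses, the excess risk is $o(n)$ for $S=o(n^{r/2})$ if the loss is uniformly strictly convex, and for $S=o(n^{r/4})$ if its expectation is. Neither range can be enlarged. The second limit already appears in median regression with marginally normal responses.*

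Several ingredients come from other fields. We expand the loss around the optimal weights as Carmon et al. (2023) do for independent data. Polynomial bounds are the standard tool for limited independence (Bazzi, 2009; Diakonikolas et al., 2010), and the quadratic gain from Chebyshev polynomials is familiar from Nisan and Szegedy (1994). Our multivariate argument uses the metric of Dubiner (1995) and the localization method of Dai and Prymak (2022). The examples hide a parity, as in Blum et al. (1994), and use the sign families of Alon et al. (1986) with an independence argument of the kind in Siegel (2004). To our knowledge, the one-sided approximation in Lemma 3 and the limits in (i) and (ii) are new, as is the $n^{r/4}$ limit in (iii). The $n^{r/2}$ limit is the usual price of a moment bound and is included for comparison.

Section 2 gives the setting. Section 3 finds the threshold for convex losses, and Section 4 studies curvature. Section 5 lists what remains open. Proofs are in the Supplemental Materials that follow.

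## 2 Model averaging based on CV under a moment condition

Subject $i$ has response $Y_i\in\mathbb R^d$, where $d$ is fixed. Distributions and candidates may change with $n$. Candidate $s$ gives a fit $\hat f_{s,i}$ and a leave-subject-out fit $\hat f^{[-i]}_{s,i}$, which share a nonrandom limit $f^*_{s,i}$. For $w$ in the simplex $\mathcal W\subset\mathbb R^S$, the corresponding weighted averages are $\hat f_i(w)$, $\hat f_i^{[-i]}(w)$ and $f_i^*(w)$.

Let $\ell(y,t)$ be the loss, which is $-2Q(y,t)$ in YZL. Put $\bar\ell_i(t)=E\ell(Y_i,t)$, and let the target $f_{0,i}$ minimize $\bar\ell_i$. The data to be predicted are an independent copy of the sample. The risk, the limiting risk and the criterion are
$$
R_n(w)=\sum_{i=1}^n\big[E\bar\ell_i\{\hat f_i(w)\}-\bar\ell_i(f_{0,i})\big],\qquad
R_n^*(w)=\sum_{i=1}^n\big[\bar\ell_i\{f^*_i(w)\}-\bar\ell_i(f_{0,i})\big],
$$
$$
\mathcal C_n(w)=\sum_{i=1}^n\ell\{Y_i,\hat f_i^{[-i]}(w)\}.
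$$
MACV uses a measurable minimizer $\hat w$ of $\mathcal C_n$ over $\mathcal W$. It is *asymptotically optimal* if $R_n(\hat w)/\inf_{\mathcal W}R_n\to1$ in probability. Write
$$
\Delta_n(w)=R_n(w)-\inf_{\mathcal W}R_n,\qquad \xi_n=\inf_{\mathcal W}R_n^*,\qquad \lambda_n=\frac{\log S}{\log n}.
$$
We call $\Delta_n$ the excess risk. Candidates are *nonrandom* if both fits equal $f^*_{s,i}$.

Fix an even integer $r\ge2$ and constants $c_1>0$ and $0<\kappa\le1/2$. Let $\|\cdot\|_r$ be the $L^r$ norm and put $I=[-1,1]^d$. The constants $c,C>0$ never depend on $n$ or $S$.

**Assumption 1.** Every $f^*_{s,i}$ lies in $I$, and
$$
E\max_{s}\frac1n\sum_{i=1}^n\big(\|\hat f_{s,i}-f^*_{s,i}\|^2+\|\hat f^{[-i]}_{s,i}-f^*_{s,i}\|^2\big)\le c_1n^{-2\kappa}.
$$

**Assumption 2.** On a closed convex set containing $I$ and all fits and targets, $\ell(y,\cdot)$ is convex and $K(y)$-Lipschitz. Here $K\ge1$, $\|K(Y_i)\|_r\le c_1$ and $E|\ell(Y_i,0)|<\infty$.

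**Assumption 3.** For all real functions $F_i$ with $\|F_i(Y_i)\|_r<\infty$,
$$
\Big\|\sum_{i=1}^n\{F_i(Y_i)-EF_i(Y_i)\}\Big\|_r\le c_1\Big\{\sum_{i=1}^n\|F_i(Y_i)\|_r^2\Big\}^{1/2}.
$$

The choice of $I$ is a normalization. If both fits converge in mean square at rate $a_n$, uniformly in $s$ and $i$ as in YZL, then Assumption 1 holds when $S^{1/2}/a_n=O(n^{-\kappa})$. We use nothing else about the leave-out fits. Approximations such as the SEAL method of YZL are therefore covered whenever they satisfy Assumption 1.

For bounded targets, Assumptions 2 and 3 imply the covariance bound in Assumption 2(i) of YZL, uniformly in $w$. Our counterexamples thus satisfy that bound too.

Assumption 3 holds if the responses are *$r$-wise independent*, meaning that any $r$ of them are independent. Indeed, the $r$th moment is then the same as under full independence, and the Marcinkiewicz–Zygmund and Minkowski inequalities apply.

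The following scalar examples have decreasing amounts of curvature.

**Example 1.** Squared error is strictly convex in $t$ for every $y$. So is the binary quasi-likelihood loss, which is Lipschitz when the predicted probabilities stay away from zero and one.

**Example 2.** The check loss is $\rho_\alpha(y-t)$, where $\rho_\alpha(x)=\alpha x+(-x)_+$ and $0<\alpha<1$. It is piecewise linear, but its expectation is strictly convex when the response has a positive density. The quasi-likelihood loss for counts, $2(t-y\log t)$, is similar, since it is linear at $y=0$.

**Example 3.** For the check loss with discrete responses, neither the loss nor its expectation need be strictly convex.

## 3 The optimality threshold with divergent $S$

**Theorem 1 (Upper bound).** Under Assumptions 1–3, for $n\ge3$ and $S\ge\log n$,
$$
E\Delta_n(\hat w)\le Cn\lambda_n^2,
$$
where $C$ depends only on $d,r,\kappa,c_1$. Hence MACV is asymptotically optimal if $\xi_n/(n\lambda_n^2)\to\infty$.

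The proof is in Section S.3. A smaller $S$ can be raised to $\lceil\log n\rceil$ by repeating a candidate.

Assumption 3 controls polynomials in the weights up to a degree $k$ of order $1/\lambda_n$. Uniform approximation of a loss with a kink by such polynomials has error of order $1/k$. A minimizer needs less. It suffices to have a polynomial that dominates the nonlinear part of the loss and is small where that part vanishes. This can be done with error $k^{-2}$, and the next theorem shows that no further gain is possible.

**Theorem 2 (Matching lower bound).** For $d=2$ there is a loss, convex and 1-Lipschitz in $t$, with the following property. Let $r$ be even, and let
$$
(\log n)^{2r+2}\le S\le n \tag{1}
$$
and $n^{1/2}\le\zeta_n\le n$. For all large $n$, there are nonrandom candidates in $I$ and bounded $r$-wise independent responses with $\zeta_n\le\xi_n\le3\zeta_n$ such that, with probability one, every minimizer of $\mathcal C_n$ satisfies
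$$
\Delta_n(\hat w)\ge cn\lambda_n^2 .
$$
The constant $c$ depends only on $r$.

The proof is in Section S.4. The failure involves neither estimation error nor the way ties are broken.

**Corollary 1 (Exact threshold).** Let $S$ and $\zeta_n$ be as in Theorem 2. MACV is asymptotically optimal in every sequence of problems of fixed dimension that satisfies Assumptions 1–3 and $\xi_n\ge\zeta_n$ if and only if
$$
\frac{\zeta_n}{n}\Big(\frac{\log n}{\log S}\Big)^2\to\infty .
$$

For instance, take pairwise independent responses and $S=\lceil(\log n)^6\rceil$. The threshold is then $n(\log\log n/\log n)^2$. So a covariance bound cannot support a condition $\xi_n\ge n^{1-\epsilon}$ for any $\epsilon>0$, even with this few candidates.

**Remark 1.** Suppose that Assumption 3 is replaced by the weaker covariance bound of YZL, holding uniformly in $w$. A standard sampling argument, given in Section S.3, still yields $E\Delta_n(\hat w)=o(n)$ when $\log S=o(\log n)$. By Theorem 3 below, this is the exact range for that bound as well.

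## 4 The role of curvature for scalar responses

In this section $d=1$. We ask when the excess risk is $o(n)$. For $\xi_n\asymp n$, this is the question of asymptotic optimality.

### 4.1 Losses with an affine piece

By a *location loss* we mean $\ell(y,t)=\rho(y-t)$, where $\rho$ is convex and Lipschitz, $\rho(0)=0$, and $\rho(x)>0$ for $x\ne0$.

**Theorem 3.** Fix an even $r$ and a location loss that is affine on some nondegenerate interval.

(i) Let $S\ge n^\gamma$ for some $\gamma>0$. There are nonrandom candidates in $I$ and uniformly bounded $r$-wise independent responses with $\xi_n\asymp n$ such that, with probability tending to one, every minimizer of $\mathcal C_n$ has $\Delta_n(\hat w)\ge cn$.

(ii) For the check loss and $S$ as in (1), the same holds with lower bound $cn\lambda_n^{5/2}$.

For the check loss, the candidates can be realized as fitted linear quantile regressions, each with one regressor and no intercept.

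The proof is in Section S.4. In these examples the losses of different subjects are uncorrelated, the fits equal their limits, and $\xi_n$ has the largest possible order.

### 4.2 Strictly convex losses and risks

Fix a positive function $\omega$ on $(0,2]$. A convex function $F$ *has modulus* $\omega$ if
$$
F(t)-2F(t+\eta/2)+F(t+\eta)\ge\omega(\eta)\qquad(-1\le t<t+\eta\le1).
$$
This is what we mean by uniform strict convexity.

**Theorem 4.** Under Assumptions 1–3, $E\Delta_n(\hat w)=o(n)$ in each of the following cases.

(i) Every $\ell(Y_i,\cdot)$ has modulus $\omega$ almost surely, and $S=o(n^{r/2})$.

(ii) Every $\bar\ell_i$ has modulus $\omega$, and $S=o(n^{r/4})$.

**Theorem 5 (Both ranges are sharp).** Fix an even $r$ and $\gamma>0$.

(i) Let $S\ge\gamma n^{r/2}$, with squared error loss. There are nonrandom candidates in $I$ with the following property. For any weight choice rule $\check w$ and all large $n$, some $r$-wise independent responses in $[-1,1]$ have $\xi_n\asymp n$ and $P\{\Delta_n(\check w)\ge cn\}\ge1/3$.

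(ii) Let $S\ge\gamma n^{r/4}$, with loss $|y-t|$. There are nonrandom candidates in $I$ and responses with standard normal marginals that satisfy Assumption 3 and $\xi_n\asymp n$. With probability tending to one, every minimizer of $\mathcal C_n$ has $\Delta_n(\hat w)\ge cn$.

The proofs are in Sections S.3 and S.5. For $r=2$, squared error thus supports $o(n)$ candidates, while median regression with marginally normal responses supports only $o(n^{1/2})$. For location losses we obtain a dichotomy.

**Corollary 2.** Fix a location loss, and consider all sequences of problems with uniformly bounded responses, Assumptions 1–3 and $\xi_n\asymp n$. If $\rho$ is strictly convex, MACV is asymptotically optimal in all of them whenever $S=o(n^{r/2})$. Otherwise, it is asymptotically optimal in all of them if and only if $\log S=o(\log n)$.

**Remark 2.** The failures in Theorems 2, 3 and 5(ii) concern the unpenalized criterion, and the regularization of Shalev-Shwartz et al. (2009) is a remedy. Suppose that
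$$
\epsilon_n=n^{-\kappa}+S^{1/r}n^{-1/2}
$$
is at most one, and add $\epsilon_n^{1/3}\sum_i\{1+\|\hat f_i^{[-i]}(w)\|^2\}^{1/2}$ to $\mathcal C_n$. Under Assumptions 1–3, for any fixed $d$, the new minimizer has expected excess risk at most $Cn\epsilon_n^{1/3}$; see Section S.3. This is $o(n)$ for $S=o(n^{r/2})$.

## 5 Discussions

Our results do not contradict those of YZL, whose theorems for divergent $S$ assume mixing. They show that this assumption cannot be traded for a moment inequality of any fixed order, or even for $r$-wise independence, if the theory is to cover both the check loss and polynomially many candidates.

The examples are worst cases and are not meant as models of typical data. Three questions remain open. For the scalar check loss, we locate the exponent of $\lambda_n$ only between $2$ and $5/2$. We have not found the exact rate for $S$ below the range (1). Under curvature, we have determined the admissible $S$ for $\xi_n\asymp n$, but not for smaller $\xi_n$.

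## Supplemental Materials

### S.1 Two lemmas on the criterion

Assumptions 1–3 are in force in Sections S.1 and S.3. Taking the infimal convolution of $\ell(y,\cdot)$ with $K(y)\|\cdot\|$, we may suppose that it is convex and $K(y)$-Lipschitz on all of $\mathbb R^d$. For a polynomial $p$, let $[p]$ be the sum of the absolute values of its coefficients.

**Lemma 1.** Let $p_i(y,t)$ be polynomials in $t$ of degree at most $k$, with measurable coefficients and $[p_i(y,\cdot)]\le AK(y)$. Then
$$
E\sup_w\Big|\sum_i\big[p_i\{Y_i,f_i^*(w)\}-Ep_i\{Y_i,f_i^*(w)\}\big]\Big|\le c_1^2An^{1/2}S^{k/r}.
$$

*Proof.* Multiply each monomial by a power of $\sum_sw_s=1$. This gives
$$
p_i\{y,f_i^*(w)\}=\sum_{\mathbf s\in\{1,\dots,S\}^k}w_{s_1}\cdots w_{s_k}F_{i,\mathbf s}(y),\qquad |F_{i,\mathbf s}|\le AK,
$$
because all $f_{s,i}^*$ lie in $I$. The products of weights are nonnegative and sum to one. So the supremum is at most the largest of $S^k$ absolute centered sums, each of $L^r$ norm at most $c_1^2An^{1/2}$. ∎

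Let $w^*$ minimize $R_n^*$ and put $t_i=f_i^*(w^*)$. First-order optimality gives $\bar g_i\in\partial\bar\ell_i(t_i)$ such that
$$
G(w):=\sum_i\bar g_i^\top\{f_i^*(w)-t_i\}\ge0\qquad(w\in\mathcal W).
$$
For an integrable, finite convex integrand, each subgradient of the expectation is the expectation of a measurable selection of subgradients (Bertsekas, 1973). Hence $\bar g_i=Eg_i(Y_i)$ with $g_i(y)\in\partial_t\ell(y,t_i)$. Define
$$
D_i(y,t)=\ell(y,t)-\ell(y,t_i)-g_i(y)^\top(t-t_i).
$$
As a function of $t$, this is nonnegative, convex and $2K(y)$-Lipschitz, and it vanishes at $t_i$. Put $\hat D(w)=\sum_iD_i\{Y_i,f_i^*(w)\}$, and let $\bar D(w)$ be its expectation at fixed $w$. Let $\epsilon_n$ be as in Remark 2.

**Lemma 2.** We have $\sup_w|R_n(w)-R_n^*(w)|\le Cn^{1-\kappa}$ and
$$
E\hat D(\hat w)\le Cn\epsilon_n,\qquad E\Delta_n(\hat w)\le E\bar D(\hat w)+Cn\epsilon_n .
$$

*Proof.* The first bound follows from Assumption 1, since $\bar\ell_i$ is $c_1$-Lipschitz. Let $\mathcal C_n^*(w)=\sum_i\ell\{Y_i,f_i^*(w)\}$. Then
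$$
Z_0:=\sup_w|\mathcal C_n-\mathcal C_n^*|\le\max_s\sum_iK(Y_i)\|\hat f_{s,i}^{[-i]}-f^*_{s,i}\|,
$$
so $EZ_0\le Cn^{1-\kappa}$ by the Cauchy–Schwarz inequality.

Define $\hat G$ like $G$, with $g_i(Y_i)$ in place of $\bar g_i$. Since $\hat w$ minimizes $\mathcal C_n$,
$$
\hat D(\hat w)+\hat G(\hat w)=\mathcal C_n^*(\hat w)-\mathcal C_n^*(w^*)\le2Z_0 .
$$
Lemma 1 with $k=1$ controls $\hat G-G$, which gives $E\{\hat D(\hat w)+G(\hat w)\}\le Cn\epsilon_n$. Both terms are nonnegative, and $R_n^*(w)-\xi_n=\bar D(w)+G(w)$. The remaining claims follow. ∎

### S.2 One-sided approximation of convex functions

**Lemma 3.** There is an integer $C_0$, depending only on $d$, with the following property. Let $D:\mathbb R^d\to[0,\infty)$ be convex and 1-Lipschitz, with a zero in $I$. For every integer $k\ge2$, there is a polynomial $p$ of degree at most $C_0k$ such that $[p]\le k^{C_0k}$ and
$$
D-k^{-2}\le p\le k^{C_0k}D+C_0k^{-2}\quad\text{on }I .
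$$

*Proof.* Constants here depend only on $d$. Steps 1 and 2 are versions of Theorems 2.3 and 2.2 of Dai and Prymak (2022), proved in the form we need.

*Step 1: a doubling metric.* On a convex body $\Omega$, let
$$
\mu(x,y)=\sup_a|a(x)^{1/2}-a(y)^{1/2}|,
$$
where $a$ ranges over affine functions with $0\le a\le1$ on $\Omega$. This metric has diameter at most one. Write $B(x,h)$ for its closed balls. For $u,v\ge0$,
$$
\big|\{(3u+v)/4\}^{1/2}-u^{1/2}\big|\le\tfrac12|v^{1/2}-u^{1/2}|.
$$
So $y\mapsto(3x+y)/4$ maps $B(x,2h)$ into $B(x,h)$, and doubling a radius multiplies the volume by at most $4^d$. Comparing volumes of disjoint balls, an $h$-separated subset of a ball of radius $Th$, $T\ge1$, has at most $CT^{2d}$ points.

*Step 2: localized polynomials.* Suppose $\mu(z,v)\ge u>0$. For a suitable $a$, the values of $a^{1/2}$ on $B(z,u/8)$ and on $B(v,u/8)$ lie in two intervals at distance at least $u/4$. Take a $(3/u)$-Lipschitz function $F:[0,1]\to[1/8,7/8]$ equal to $7/8$ on the first interval and $1/8$ on the second.

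By Jackson's theorem, the even periodic function $F(|\sin(\vartheta/2)|)$ is within $1/8$ of a cosine polynomial of degree at most $C/u$. Substitute $\cos\vartheta=1-2a$. The resulting polynomial takes values in $[0,1]$ on $\Omega$. It is at least $3/4$ on the first ball and at most $1/4$ on the second.

Compose it with $x\mapsto P\{\mathrm{Bin}(L,x)>L/2\}$, where $L=\lceil8\log(1/\eta)\rceil$ and $\eta<1/2$. By Hoeffding's inequality, the two bounds become $1-\eta$ and $\eta$. The degree is at most $Cu^{-1}\log(1/\eta)$.

Now fix $z\in\Omega$ and $h>0$. For each $j\ge3$ with $2^jh\le1$, cover the annulus $\{2^jh\le\mu(z,\cdot)<2^{j+1}h\}$ by at most $C_1$ balls of radius $2^{j-3}h$ centered in it. For each center $v$, take the polynomial above with $u=2^jh$ and $\eta=2^{-(2d+1)j}/C_1$. Let $q_z$ be the product of all these polynomials.

The degree of $q_z$ is at most $Ch^{-1}\sum_jj2^{-j}\le C/h$. It lies in $[0,1]$ on $\Omega$ and is at most $2^{-(2d+1)j}$ on the $j$th annulus. Summing the values of $\eta$ and using Step 1, we get, for every $h$-separated set $Z\subset\Omega$,
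$$
q_z\ge\tfrac12\ \text{ on }B(z,h),\qquad \sum_{z\in Z}q_z^2\le C\ \text{ on }\Omega. \tag{2}
$$

*Step 3: one level of $D$.* Put $b=2\sqrt d$, so that $D\le b$ on $I$. For $k^{-2}\le\delta\le b$, apply Step 2 with
$$
\Omega=\{t\in I:D(t)\le2\delta\},\qquad h=\tfrac1{10}\{\delta/(3b)\}^{1/2}.
$$
Let $Z$ be a maximal $h$-separated subset of the shell $\{t\in I:\delta\le D(t)\le2\delta\}$.

For $z\in Z$, let $L_z\le D$ be affine with $L_z(z)=D(z)$. It is 1-Lipschitz, so $L_z\ge-b$ on $I$. Thus $(2\delta-L_z)/(3b)$ lies in $[0,1]$ on $\Omega$. By the definition of $\mu$, on $B(z,h)$ we have $(2\delta-L_z)^{1/2}\le1.1\,\delta^{1/2}$, and hence $L_z\ge3\delta/4$.

Let $T_k$ be the Chebyshev polynomial, and define
$$
p_\delta=8\delta\Big(\frac{4b}{k^2\delta}\Big)^2\sum_{z\in Z}q_z^2\;T_k^2\Big(1+\frac{L_z-\delta/2}{b}\Big).
$$
This polynomial is nonnegative and has degree at most $Ck$. The balls $B(z,h)$ cover the shell, and $T_k(1+x)\ge k^2x$ for $x\ge0$. By (2), $p_\delta\ge2\delta\ge D$ on the shell. At points of $I$ with $D\le\delta/2$, every argument of $T_k$ lies in $[-1,1]$, so (2) gives $p_\delta\le C/(k^4\delta)$.

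*Step 4: all levels.* Let $p$ be the sum of $p_\delta$ over $\delta=2^jk^{-2}\le b$, $j\ge0$. Then $p\ge D-k^{-2}$ on $I$, and $p\le Ck^{-2}$ on $\{t\in I:D(t)\le k^{-2}/2\}$.

The last set contains a cube of side $1/(bk^2)$. Expand $p$ in the tensor Chebyshev basis of that cube. There are at most $(Ck)^d$ coefficients, each bounded by $C$. Each basis polynomial has coefficient sum at most $(Ck^2)^{Ck}$. Hence $[p]\le k^{C'k}$, and so $p\le k^{C'k}$ on $I$. Where $D>k^{-2}/2$, it follows that $p\le2k^{2+C'k}D$. ∎

### S.3 Proofs of the upper bounds

**Proof of Theorem 1.** Let $k=\lfloor\kappa/(4C_0\lambda_n)\rfloor$. If $k<2$, then $\lambda_n$ is bounded below, and the trivial bound $\Delta_n\le Cn$ suffices. So let $k\ge2$, and put $A=k^{C_0k}$.

The functions in Lemma 3 form a totally bounded set in the supremum norm on $I$. Choose a finite net with precision $1/(Ak^2)$, and a polynomial for each of its members. Assign $D_i(y,\cdot)/\{2K(y)\}$ to the first member within that distance, and multiply the corresponding polynomial by $2K(y)$. This gives polynomials $p_i(y,\cdot)$ with measurable coefficients, $[p_i]\le2AK$ and
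$$
D_i-CKk^{-2}\le p_i\le AD_i+CKk^{-2}\quad\text{on }I.
$$
Take expectations in the left inequality at fixed $w$, apply Lemma 1, and then use the right inequality. We obtain
$$
E\bar D(\hat w)\le Cnk^{-2}+A\,E\hat D(\hat w)+CAn^{1/2}S^{C_0k}.
$$
Since $k\le\log n\le S$, we have $AS^{C_0k}\le S^{2C_0k}\le n^{\kappa/2}$. Lemma 2 now gives
$$
E\Delta_n(\hat w)\le Cn(k^{-2}+n^{-\kappa/2})\le Cn\lambda_n^2 .
$$
Optimality follows from Markov's inequality and $\inf R_n\ge\xi_n-Cn^{1-\kappa}$. ∎

**Proof of Theorem 4.** Put $v_i=f_i^*(\hat w)-t_i\in[-2,2]$. By the Lipschitz property and Lemma 2, it suffices to show that $E\sum_i|v_i|=o(n)$. Fix $\eta\in(0,1)$. Whenever $t_i\pm\eta\in I$,
$$
D_i(y,t_i\pm\eta)\ge D_i(y,t_i\pm\eta)-2D_i(y,t_i\pm\eta/2), \tag{3}
$$
and the right side is a second difference of $\ell(y,\cdot)$.

In case (i), convexity and (3) give $\hat D(\hat w)\ge\omega(\eta)\,\#\{i:|v_i|\ge\eta\}$. Thus $E\sum_i|v_i|\le n\eta+Cn\epsilon_n/\omega(\eta)$. Let $n\to\infty$ and then $\eta\to0$.

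In case (ii), define
$$
B_i^\pm(y)=\frac{D_i(y,t_i\pm\eta)}{ED_i(Y_i,t_i\pm\eta)}
$$
if $t_i\pm\eta\in I$, and $B_i^\pm=1$ otherwise. By (3), the denominators are at least $\omega(\eta)$. So $0\le B_i^\pm\le C_\eta K$ and $EB_i^\pm(Y_i)=1$. For $t\in I$ and $v=t-t_i$, put
$$
p_i(y,t)=\tfrac14\big\{B_i^+(y)(v-\eta)(2+v)+B_i^-(y)(-v-\eta)(2-v)\big\}.
$$
If $|v|\le\eta$, both terms are nonpositive. If $v>\eta$, then $p_i\le2B_i^+\le2D_i/\omega(\eta)$, and the case $v<-\eta$ is symmetric. So $p_i\le2D_i/\omega(\eta)$ on $I$.

Also $Ep_i(Y_i,t)=v^2/2-\eta$. Lemma 1 with $k=2$ and Lemma 2 yield
$$
\tfrac12E\sum_iv_i^2\le n\eta+C_\eta\big(n\epsilon_n+n^{1/2}S^{2/r}\big).
$$
Again let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Remark 1.** We use Maurey's sampling argument. Given $w$, let $w'$ be the empirical distribution of $k$ independent draws from $w$. The mean of $\|f_i^*(w)-f_i^*(w')\|$ over the draws is at most $(d/k)^{1/2}$, and $w'$ has at most $S^k$ possible values. At each of them, $\mathcal C_n^*(w')-\sum_i\ell(Y_i,f_{0,i})$ has mean $R_n^*(w')$ and, by the covariance bound, variance $O(n)$. Therefore
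$$
E\sup_w\Big|\mathcal C_n^*(w)-\sum_i\ell(Y_i,f_{0,i})-R_n^*(w)\Big|\le Cnk^{-1/2}+C(nS^k)^{1/2}.
$$
Let $n\to\infty$ and then $k\to\infty$. The bounds on $Z_0$ and on $R_n-R_n^*$ did not use Assumption 3, so the claim follows. ∎

**Proof of Remark 2.** Apply Lemma 2 to the loss $\ell(y,t)+\tau(1+\|t\|^2)^{1/2}$ with $\tau=\epsilon_n^{1/3}$. Its remainder satisfies $D_i\ge c\tau\|t-t_i\|^2$ on $I$. Hence $E\sum_i\|v_i\|^2\le Cn\epsilon_n/\tau$, where $t_i$ and $v_i$ now refer to the new loss. The penalty changes the limiting risk of any weight vector, relative to any other, by at most $Cn\tau$. So the expected excess risk for $\ell$ is at most $Cn\{\tau+(\epsilon_n/\tau)^{1/2}+\epsilon_n\}$. ∎

### S.4 Proofs of Theorems 2 and 3

**A family of signs.** For $q$ a power of two, let $\chi(a)=(-1)^{\mathrm{Tr}(a)}$ on the field $\mathbb F_q$. Let $\mathcal H_q$ be the group of functions $a\mapsto\chi\{g(a)\}$, where $g$ is a polynomial of degree less than $r$. By interpolation, the values of a uniform element of $\mathcal H_q$ at any $r$ distinct points are independent uniform signs. Since $\chi(a^2)=\chi(a)$, the elements of $\mathcal H_q$ are exactly the functions
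$$
a\mapsto\pm\chi\Big(\sum_{j=1}^{r/2}e_ja^{2j-1}\Big),\qquad e_j\in\mathbb F_q. \tag{4}
$$
In particular, $|\mathcal H_q|\le2q^{r/2}$.

**Parameters.** Assume (1). Let $q$ be the largest power of two not exceeding $S^{1/(r+1)}$, and put
$$
J=\lceil\log n/\log q\rceil,\qquad m=2rJ,\qquad M=\binom m2,\qquad N=q\lfloor n/(4q)\rfloor .
$$
Then $4$ divides $m$, $m\asymp1/\lambda_n$, $m^2=o(q)$, $q\le n^{1/3}$ and $N\sim n/4$. Fix distinct $\beta_1,\dots,\beta_m\in\mathbb F_q$. The only randomness will be $H=(h_1,\dots,h_m)$, whose entries are independent and uniform on $\mathcal H_q$.

**Candidates.** Candidates are indexed by $(b,b',h,h')$, with $1\le b<b'\le m$ and $h,h'\in\mathcal H_q$. For large $n$ there are at most $2m^2q^r\le S$ of them. We repeat a candidate to reach $S$ and add up the weights of its copies. Let $\bar w$ be uniform on the indices. Let $w_H$ give weight $1/M$ to each $(b,b',h_b,h_{b'})$.

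**Main subjects.** These are indexed by a set of $N$ polynomials $P$ over $\mathbb F_q$ of degree less than $J$, closed under adding constants. Such a set exists because $q^J\ge n$. Put
$$
U_P=\sum_{b=1}^mh_b\{P(\beta_b)\},\qquad \sigma_P=\prod_{b=1}^mh_b\{P(\beta_b)\}.
$$
Since $4$ divides $m$,
$$
U_P\equiv1-\sigma_P\pmod 4. \tag{5}
$$
The prediction of candidate $(b,b',h,h')$ at $P$ will be a function of $x=h\{P(\beta_b)\}$ and $x'=h'\{P(\beta_{b'})\}$. Under $w_H$, the averages of $(x+x')/2$ and of $xx'$ are
$$
\frac{U_P}{m}\qquad\text{and}\qquad\frac{U_P^2-m}{m(m-1)}. \tag{6}
$$
Under $\bar w$, both averages are zero.

**Auxiliary subjects.** There are $n_0=M+mq=o(n^{1/2})$ of these, of two kinds.

- For each pair $b<b'$, one subject has response $1/M$. Candidates with this pair predict $1$, and the others predict $0$.
- For each $b\le m$ and $a\in\mathbb F_q$, one subject has response $2h_b(a)/m$. A candidate whose pair contains $b$ predicts the value at $a$ of the function it attaches to $b$. The others predict $0$.

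**Lemma 4.** (i) The vector $w_H$ is the only weight vector that fits all auxiliary responses exactly. (ii) The signs $\sigma_P$ and $h_b(a)$, taken together, are uniform and $r$-wise independent. (iii) With probability tending to one, $\#\{P:U_P=0\}\ge N/(8m)^{1/2}$.

*Proof.* (i) The vector $w_H$ fits exactly. Conversely, an exact fit gives weight $1/M$ to each pair, and hence weight $2/m$ to the candidates whose pair contains $b$. Their signs can sum with these weights to $2h_b(a)/m$ only if each one with positive weight equals $h_b(a)$. This holds for every $a$ and $b$.

(ii) It suffices to show that the product of any nonempty collection of at most $r$ of the signs has mean zero. This product factors over the independent functions $h_b$. A factor has mean zero if some argument occurs in it exactly once.

If the collection contains no $\sigma_P$, this happens for some $b$. Otherwise fix $\sigma_P$ in it. Two distinct polynomials agree at no more than $J-1$ points, and $J\ge2$. So each other member uses the argument $P(\beta_b)$ of $h_b$ for at most $J-1$ values of $b$. Since $(r-1)(J-1)<m$, for some $b$ this argument occurs only once.

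(iii) We have $P(U_P=0)=2^{-m}\binom m{m/2}\ge(2m)^{-1/2}$. The variables $U_P$ and $U_{P'}$ are independent unless $P(\beta_b)=P'(\beta_b)$ for some $b$. By closure under constants, there are at most $mN^2/q$ such ordered pairs. Chebyshev's inequality bounds the failure probability by $8m^2/q\to0$. ∎

**Proof of Theorem 2.** For $y=(y_1,y_2)$ with $0<y_2\le1$, let
$$
\Gamma(y)=\mathrm{conv}\big\{(v,v^2):v\in(y_1+y_2\mathbb Z)\cap[-1,1]\big\}.
$$
For other $y$, let $\Gamma(y)=\{y\}$. The loss $\ell(y,t)=\mathrm{dist}\{t,\Gamma(y)\}$ is convex and 1-Lipschitz in $t$.

At main subject $P$, let the response and the predictions be
$$
Y_P=\Big(\frac{1-\sigma_P}m,\ \frac4m\Big),\qquad \Big(\frac{x+x'}2,\ \frac{1+(m-1)xx'}m\Big).
$$
Append a zero second coordinate to the auxiliary responses and predictions. The remaining subjects, at least $n/2$ in number, have response $(2\zeta_n/n,0)$, and all candidates predict zero there. By Lemma 4(ii), the responses are $r$-wise independent.

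Let $\Gamma_+$ and $\Gamma_-$ be the polygons for $\sigma_P=1$ and $\sigma_P=-1$. By (6), $w_H$ predicts $(u,u^2)$ at $P$, where $u=U_P/m$. By (5), this is a vertex of $\Gamma(Y_P)$. So $w_H$ has zero loss on all main and auxiliary subjects, and the other losses do not depend on $w$. By Lemma 4(i), $\hat w=w_H$.

The affine function $t_2-2ut_1+u^2$ vanishes at $(u,u^2)$ and has slope at most $\sqrt5$. At each vertex $(v,v^2)$ of the other polygon, it equals $(v-u)^2\ge4/m^2$. An independent copy of $Y_P$ selects that polygon with probability $1/2$. So each main subject has expected loss at least $2/(\sqrt5m^2)$ at the prediction of $w_H$.

In contrast, $\bar w$ predicts $(0,1/m)$. This point lies in $\Gamma_+$, which contains $(0,0)$ and $(\pm1,1)$. It also lies in $\Gamma_-$, which is symmetric about the vertical axis and has vertices at heights $4/m^2\le1/m$ and $(1-2/m)^2\ge1/m$. Thus $\bar w$ has zero expected loss on the main subjects. Each auxiliary loss is at most $2$, so
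$$
\Delta_n(\hat w)\ge\frac{2N}{\sqrt5\,m^2}-2n_0\ge cn\lambda_n^2,\qquad \zeta_n\le\xi_n\le2\zeta_n+2n_0\le3\zeta_n .\qquad ∎
$$

**Proof of Theorem 3.** By repeating candidates, we may assume (1). Put $\phi(v)=\rho(-v)$. A maximal interval on which $\phi$ is affine has a finite endpoint $v_0$. Changing the signs of all responses and predictions if necessary, we take it to be the right endpoint. Then, for some $\beta\in\mathbb R$ and all small $\theta\in(0,1]$,
$$
\phi(v_0+v)=\phi(v_0)+\beta v+\psi(v),
$$
where $\psi$ is convex, nonnegative, zero on $[-2\theta,0]$ and positive on $(0,\infty)$. Fix such a $\theta$. For the check loss, $v_0=0$ and $\psi(v)=v_+$.

Put $z=(m-4)/\{m(m-1)\}\in[0,1]$, and let $\tau_P(w)$ be the $w$-average of $-xx'$ at $P$. The subjects are as follows.

- Main subject $P$ has predictions $-\theta xx'$. Its response is $\theta-v_0$ if $\sigma_P=1$, and $\theta z-v_0$ otherwise.
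- Each main subject has a partner, with predictions $\theta xx'$ and response $\theta-v_0$.
- The auxiliary responses and predictions are multiplied by $\theta$.
- A further $\lceil n/4\rceil$ subjects have response $1$ and all predictions $1$.
- The rest, at least $n/5$ in number, have response $0$ and all predictions $\theta$.

The responses are bounded and $r$-wise independent, and the last group ensures that $\xi_n\asymp n$. The terms $\pm\beta\theta\tau_P(w)$ cancel between partners. Up to terms free of $w$, the criterion is therefore the auxiliary loss plus
$$
\sum_{P:\,\sigma_P=-1}\psi[\theta\{\tau_P(w)-z\}].
$$
If $\sigma_P=-1$, then $U_P^2\ge4$ by (5), so $\tau_P(w_H)\le z$ by (6). Both parts of the criterion vanish at $w_H$, and Lemma 4(i) gives $\hat w=w_H$.

Likewise, $R_n(w)$ equals a constant plus $\frac12\sum_P\psi[\theta\{\tau_P(w)-z\}]+O(n_0)$. The sum vanishes at $\bar w$. When $U_P=0$, we have $\tau_P(w_H)-z\ge4/m^2$. By Lemma 4(iii), with probability tending to one,
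$$
\Delta_n(\hat w)\ge cn\,m^{-1/2}\psi(4\theta/m^2)-Cn_0 .
$$
If $S\ge n^\gamma$, then $m$ is bounded, which proves (i). Taking $\psi(v)=v_+$ proves (ii).

For the last assertion, put $\alpha_0=\min(\alpha,1-\alpha)$ and $\theta=\alpha_0/8$. Give model $s$ the single regressor $X_{s,i}=f^*_{s,i}$, and consider the objective $\sum_i\rho_\alpha(Y_i-X_{s,i}b)$, with or without any one subject. The fourth group contributes zero at $b=1$ and at least $(n/4-1)\alpha_0|b-1|$ in general. The sum of the other terms is $\theta n$-Lipschitz in $b$. So for $n>8$ the unique minimizer is $b=1$, and both fits equal $f^*_{s,i}$. ∎

**Proofs of the corollaries.** Theorem 1 gives sufficiency in Corollary 1. If $\zeta_n/(n\lambda_n^2)$ is bounded along a subsequence, then Theorem 2 gives a risk ratio of at least $1+cn\lambda_n^2/(3\zeta_n)$, which stays away from one there.

In Corollary 2, a strictly convex $\rho$ and bounded responses give a positive modulus by compactness, so Theorem 4(i) applies. Otherwise $\rho$ is affine on an interval. Theorem 1 then covers $\log S=o(\log n)$. If that condition fails, then $S\ge n^\gamma$ along a subsequence for some $\gamma>0$, and Theorem 3 applies. ∎

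### S.5 Proof of Theorem 5

In both parts, $N$ subjects are indexed by $\mathbb F_N$, where $N$ is a power of four with $cn\le N\le n/2$. We take $N/n$ small enough that the candidates below number at most $S$, and repeat one of them to reach $S$. On the other subjects all candidates predict $1$. Their responses are $0$ in part (i), and independent standard normal variables, independent of everything else, in part (ii). This makes $\xi_n\asymp n$ and does not affect $\Delta_n$.

**(i)** The candidates are $h/2$ for $h\in\mathcal H_N$. There are at most $2N^{r/2}$ of them. Under parameter $h$, let $Y=(h+h')/2$ with $h'$ uniform on $\mathcal H_N$. These responses are $r$-wise independent with mean $h/2$, so a prediction vector $t$ has excess risk $\|t-h/2\|^2$.

Now let $h$ also be uniform. The data are symmetric in $h$ and $h'$, and for every $t$,
$$
\|t-h/2\|^2+\|t-h'/2\|^2\ge\|h-h'\|^2/8 .
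$$
By Chebyshev's inequality, $\|h-h'\|^2\ge N$ with probability tending to one. By symmetry, any rule has excess risk at least $N/16$ with probability at least $1/2-o(1)$. The same then holds for some fixed $h$.

**(ii)** Write $\mathbb F_N=V_1\oplus V_2$, where $V_1,V_2$ are $\mathbb F_2$-subspaces of size $N^{1/2}$. Let $\mathcal H^{(l)}$ consist of the functions (4) with all $e_j\in V_l$. Let $\theta<1$ be the median of the absolute value of a standard normal variable. The candidates are $\theta h$ for $h\in\mathcal H^{(1)}\cup\mathcal H^{(2)}$. There are at most $4N^{r/4}$ of them.

Draw $g\in\mathcal H^{(1)}$ and $g'\in\mathcal H^{(2)}$ uniformly and independently, and put
$$
\sigma=gg',\qquad u=(g+g')/2,\qquad \beta=N^{-1/2+1/(2r)}.
$$
Then $\sigma$ is uniform on $\mathcal H_N$, and $\sigma u=u$. Let $\varphi$ be the standard normal density and put $s(y)=\mathrm{sign}(|y|-\theta)$. Given $(g,g')$, let the $Y_x$ be independent with densities
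$$
\varphi(y)\{1+\sigma_xs(y)\}\{1+\beta u_x\,\mathrm{sign}(y)\}
=\varphi(y)\big[1+\sigma_xs(y)+\beta u_x\,\mathrm{sign}(y)\{1+s(y)\}\big]. \tag{7}
$$
Since $E\sigma_x=Eu_x=0$, every $Y_x$ is marginally standard normal.

*Assumption 3 holds.* The conditional densities are at most $4\varphi$. So the Marcinkiewicz–Zygmund inequality, applied conditionally, bounds the deviation of $\sum_xF_x(Y_x)$ from its conditional mean as required. By (7), the centered conditional mean has the form
$$
\sum_xa_x\sigma_x+\beta\sum_xb_xu_x,\qquad |a_x|,|b_x|\le2\|F_x(Y_x)\|_r .
$$
The first sum is controlled by $r$-wise independence.

For the second, averaging over $e_1\in V_1$ shows that $Eg_xg_{x'}=0$ unless $x+x'$ lies in the annihilator of $V_1$, which has $N^{1/2}$ elements. Hence $\sum_xb_xg_x$ has $L^2$ norm at most $N^{1/4}\|b\|$. It is also bounded by $N^{1/2}\|b\|$. Interpolating, its $L^r$ norm is at most $N^{1/2-1/(2r)}\|b\|=\|b\|/\beta$. The same holds for $g'$, which proves Assumption 3.

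*MACV fails.* Put $\Lambda(t)=\sum_x\mathrm{sign}(Y_x)t_x$. By convexity,
$$
\sum_x(|Y_x-t_x|-|Y_x|)\ge-\Lambda(t).
$$
Equality holds at the feasible vector $t=\theta u$, because $u_x\ne0$ implies $\sigma_x=1$ and hence $|Y_x|>\theta$ almost surely. The prediction $\hat t$ of any minimizer therefore satisfies $\Lambda(\hat t)\ge\Lambda(\theta u)$.

Conditionally on $(g,g')$, the signs of the $Y_x$ are independent with means $\beta u_x$. Hoeffding's inequality and a union bound over the distinct candidates show that, uniformly over feasible $t$,
$$
\Lambda(t)=\beta u^\top t+O_p\{(N\log N)^{1/2}\}=\beta\{u^\top t+o_p(N)\}.
$$
Thus $u^\top\hat t\ge\theta\|u\|^2-o_p(N)$. Also $\|u\|^2=\sum_x(1+\sigma_x)/2=N/2+o_p(N)$. The Cauchy–Schwarz inequality gives $\|\hat t\|^2\ge\theta^2N/2-o_p(N)$.

The zero vector is feasible, and $E|Y_x-t|-E|Y_x|\ge\varphi(1)t^2$ for $|t|\le1$. Hence $\Delta_n(\hat w)\ge\varphi(1)\|\hat t\|^2\ge cn$ with probability tending to one. ∎

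## References

Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7, 567–583.

Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing* 38, 2220–2272.

Bertsekas, D. P. (1973). Stochastic optimization problems with nondifferentiable cost functionals. *Journal of Optimization Theory and Applications* 12, 218–231.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proceedings of STOC*.

Carmon, D., Livni, R. and Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

Dai, F. and Prymak, A. (2022). Optimal polynomial meshes exist on any multivariate convex domain. arXiv:2205.14111.

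Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R. A. and Viola, E. (2010). Bounded independence fools halfspaces. *SIAM Journal on Computing* 39, 3441–3462.

Dubiner, M. (1995). The theory of multi-dimensional polynomial approximation. *Journal d'Analyse Mathématique* 67, 39–116.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *Journal of Econometrics* 167, 38–46.

Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics* 188, 40–58.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 301–313.

Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2009). Stochastic convex optimization. *Proceedings of COLT*.

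Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing* 33, 505–543.

Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model averaging by Mallows criterion. *Journal of Econometrics* 156, 277–283.

Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

Yu, D., Li, W. and Zhang, X. (2026). Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

Yu, D., Zhang, X. and Liang, H. (2024). Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.

Zhang, X., Wan, A. T. K. and Zou, G. (2013). Model averaging by jackknife criterion in models with dependent data. *Journal of Econometrics* 174, 82–94.
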